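# Exact Learning-Rate Limits of Federated Averaging With Unequal Local Iteration Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous-Adaptive Federated Learning (AAFL) lets each work node run its own number of local iterations. Its analysis assumes $\eta\beta\le2$, where $\eta$ is the learning rate and $\beta$ is the smoothness constant. A single gradient descent run needs this condition, but the server keeps only an average of runs of unequal length. We ask how large $\eta\beta$ can be for that average. For smooth convex losses, we find the exact limit for every vector of aggregation weights. Its largest value is $2+\sqrt2$: two nodes reach it, and no number of nodes with fixed counts exceeds it. For quadratic losses, the exact limit with $N$ nodes is $1/\sin^2(\pi/4N)$, however large the counts are. With equal weights it is asymptotic to $(4/\pi^2)(\ln N/\ln\ln N)^2$. The limit grows without bound even if the counts are drawn at random: for shifted Poisson counts with parameter $\theta$, it is asymptotic to $\ln N/(e\theta\ln\ln N)$.**

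***Index Terms*—Federated learning, heterogeneous systems, large learning rates, stability, sparse polynomials.**

## I. Introduction

Edge devices compute at different speeds. The AAFL scheme of Cheng, Luo, Xiong, and Wu [1] therefore modifies Federated Averaging (FedAvg) [2] so that node $i$ performs $\tau_i$ local iterations per round. The analysis in [1] introduces an auxiliary family of centralized gradient descent runs, which share a starting point but stop at the different times $\tau_i$. Each run is shown to make progress when $\eta\beta\le2$, and the resulting loss bounds are averaged.

Averaging the models can achieve more than this argument detects. When $\eta\beta>2$, a run overshoots the minimizer on alternate sides, so runs of odd and even length can cancel. The global model may then converge although every local run is unstable.

In this paper, we ask: *what is the largest learning rate that unequal iteration counts can sustain?* The algorithm stays unchanged, with one constant learning rate, positive aggregation weights, and no momentum. Our contributions are as follows.

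- For convex losses, we determine the limit for every weight vector. Below it, we prove an $O(1/K)$ bound after $K$ rounds, plus a term for data heterogeneity. This bound also covers adaptively changing counts (Theorem 1).
- For quadratic losses, we determine the limit for every $N$. The main tool is a sharp coefficient bound that depends on the number of terms of a polynomial and not on its degree (Lemma 2 and Theorem 2).
- For equal weights, we find the asymptotic limit, including its leading constant, for both optimal and random counts (Theorems 3 and 4).

Table I lists the notation. Section II reviews earlier work, and Section III formulates the problem. Section IV solves it for convex and quadratic losses. Section V treats equal weights and random counts, and Section VI concludes.

**TABLE I. Summary of Main Notations**

| Symbol | Meaning |
|---|---|
| $F,\ F_i$ | Global loss and loss of node $i$ |
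| $p_i,\ \tau_i$ | Weight and iteration count of node $i$ |
| $N,\ K$ | Numbers of nodes and rounds |
| $h=\eta\beta$ | Normalized learning rate |
| $q$ | Total weight of the nodes with even counts |
| $\delta$ | Weighted gradient divergence |
| $T_N$ | Chebyshev polynomial, $T_N(\cos\phi)=\cos N\phi$ |

## II. Related Work

Analyses of FedAvg on general smooth convex losses, such as [1], [3], [4], [5], keep $\eta\beta\le2$ and often require much less. Unequal counts are usually studied as a source of bias [6]. Arbitrary learning rates are allowed in [7], but for separable logistic regression, where the curvature vanishes as training proceeds.

Centralized gradient descent can exceed $2/\beta$ by varying its step size. The closest result is the optimal two-step schedule for strongly convex losses, due to Altschuler [8] and Altschuler and Parrilo [9]. Its normalized steps tend to $(\sqrt2,\,2+\sqrt2)$ as the condition number grows, and its hard instances are quadratic and Huber-type functions. Counts in $\{1,2\}$ produce a two-step schedule, so our extremal design is their limiting pair. Grimmer [10] proved convergence of the periodic pattern $(3-\epsilon,1.5)$ without strong convexity. We use the technique of these works, which is to add interpolation inequalities. Theorem 1 adds the entire convergence region of two-step schedules and shows that no other fixed counts improve on it. The recent lower bounds in [11] and [12] concern freely chosen step sizes, and [13] concerns averaging as an output rule.

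Iterating a convex combination of powers of a map goes back to Kirk [14] for nonexpansive maps. Such combinations also appear in numerical integration [15] and in the local stabilization of unstable cycles [16]. Chebyshev acceleration is classical [17], and it settles extremal problems of prescribed *degree*. Here $N$ limits only the *number of terms*. Comparing exponent sets is an idea from approximation theory [18], and we prove the comparison needed here with Schur polynomials. Theorem 4 starts from the uniformization identity [19], by which a Poisson number of linear steps averages to an exponential.

We are not aware of earlier work that determines learning-rate limits for FedAvg with unequal counts.

## III. Preliminaries and Definitions

### A. Loss Function

The global loss on $\mathbb R^d$ is $F=\sum_{i=1}^Np_iF_i$, where $p_i>0$ and $\sum_ip_i=1$.

*Assumption 1:* $F$ is convex and $\beta$-smooth, and has a minimizer $w^*$. For all $w$ and $i$, $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$.

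We write $\delta=\sum_ip_i\delta_i$ and $B=\|w_0-w^*\|$.

### B. The FedAvg Algorithm

As in the analysis of [1], gradients are exact. One round is

$$w_k^{i,0}=w_k,\qquad w_k^{i,\lambda}=w_k^{i,\lambda-1}-\eta\nabla F_i(w_k^{i,\lambda-1}),\qquad w_{k+1}=\sum_ip_iw_k^{i,\tau_i}.\tag{1}$$

When $\delta=0$, the local runs coincide with the auxiliary runs of [1], and

$$w_{k+1}=S(w_k),\qquad S=\sum_ip_iG^{\tau_i},\qquad G(w)=w-\eta\nabla F(w).\tag{2}$$

### C. Problem Formulation

*Definition 1:* Fix the weights $p$ and counts $\tau$. A value $h=\eta\beta$ is *stable* for a class of losses if (2) converges to a minimizer for every loss in the class and every $w_0$. Let $h_{\rm cvx}(p,\tau)$ be the supremum of the stable values for all $F$ in Assumption 1, in all dimensions. Let $h_{\rm quad}(p,\tau)$ be the same supremum for quadratic $F$.

Both classes are closed under multiplication by a number in $(0,1]$, so the stable values form an interval. Our problem is to find

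$$\sup_{p,\tau}h_{\rm cvx}(p,\tau)\qquad\text{and}\qquad\sup_{p,\tau}h_{\rm quad}(p,\tau).\tag{3}$$

We also consider prescribed weights. With equal counts, both limits are $2$.

## IV. Learning-Rate Limits and Count Selection

### A. Convergence Analysis

With the convention $1/0=\infty$, define

$$H(q)=\min\Big\{\frac2{1-q},\ 1+\frac1q\Big\},\qquad0\le q\le1.$$

This function equals $2$ at both endpoints. Its maximum is $2+\sqrt2$, attained at $q=\sqrt2-1$. We first give a Lyapunov function for a long step followed by a shorter one.

*Lemma 1: Let $2\le a\le2+\sqrt2$ and $0<t<1$. Let $f$ be convex and $t$-smooth with minimum $0$, and put*

$$V=f+\frac{a-2}2\|\nabla f\|^2.$$

*There is $c=c(a,t)>0$ such that, for every $b\in[a-2,\ a/(a-1)]$, the points $y=x-a\nabla f(x)$ and $x^+=y-b\nabla f(y)$ satisfy*

$$V(x^+)\le V(x)-c\|\nabla f(x)\|^2.$$

*Proof:* Four interpolation inequalities reduce the claim to a quadratic form that is a sum of squares at both endpoints of the interval. See Appendix A. □

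Since $V$ does not depend on $b$, the counts may change between rounds.

*Theorem 1:*

*(a) Take any $N$, any weights, and any fixed counts, with even-count weight $q$. If $h\ge H(q)$, there are a one-dimensional Lipschitz loss satisfying Assumption 1 with $\delta=0$, and a starting point, for which $F(w_k)-F(w^*)$ is a positive constant.*

*(b) Let the counts lie in $\{1,2\}$ and vary arbitrarily between rounds, with even-count weight always in $[q_-,q_+]$. Suppose Assumption 1 holds and $0<h<\min\{H(q_-),H(q_+)\}$. Then (1) satisfies*

$$\min_{0\le k\le K}F(w_k)-F(w^*)\le C\Big(\frac{\beta B^2}K+\delta B\Big),\tag{4}$$

*where $C$ depends only on $h,q_-,q_+$. If $\delta=0$, the bound also holds for $w_K$, and $w_k$ converges to a minimizer.*

*Proof:* For (a), we use local runs that depend only on the parity of the count. For (b), we combine Lemma 1 with a distance estimate. See Appendix B. □

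It follows that, for every weight vector,

$$\max_\tau h_{\rm cvx}(p,\tau)=\max_{I\subseteq\{1,\dots,N\}}H\Big(\sum_{i\in I}p_i\Big).\tag{5}$$

Thus the first supremum in (3) is $2+\sqrt2$ for every $N\ge2$. Counts that all have the same parity give no gain.

Taking $h=a$ and $q=b/a$ also gives a centralized result. Gradient descent with alternating steps $a/\beta\ge b/\beta>0$ converges on every $\beta$-smooth convex function with a minimizer if and only if

$$a-b<2\qquad\text{and}\qquad(a-1)(b-1)<1.$$

### B. Solution to (3) for Quadratic Losses

Let $P(z)=\sum_ip_iz^{\tau_i}$. If $F$ has constant Hessian $A$, a round of (2) multiplies $w_k-w^*$ by $P(I-\eta A)$. Since $0\le P<1$ on $[0,1)$ and $P(1)=1$,

$$h\text{ is stable}\iff|P(-x)|<1\ \text{ for all }0<x\le h-1.\tag{6}$$

Quadratic local losses with finite $\delta_i$ share one Hessian. Their heterogeneity only adds a constant vector to each round and leaves the multiplier unchanged.

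The polynomial $P$ has at most $N$ terms, but its degree is unrestricted. The next lemma shows that consecutive exponents are extremal.

*Lemma 2: Let $1\le x_1<\dots<x_N$, and let $Q^*(x)=\sum_{k=1}^Nc_k^*x^k$ satisfy $Q^*(x_m)=(-1)^m$ for all $m$. For any integers $1\le\lambda_1<\dots<\lambda_N$ and any real polynomial $Q(x)=\sum_kc_kx^{\lambda_k}$,*

$$|c_k|\le|c_k^*|\max_m|Q(x_m)|,\qquad k=1,\dots,N.$$

*Proof:* Cramer's rule gives ratios of Schur polynomials, which we bound by the Pieri and branching rules. See Appendix C. □

*Theorem 2: With $N$ nodes,*

$$\sup_{p,\tau}h_{\rm quad}(p,\tau)=h_N:=\frac1{\sin^2(\pi/4N)}.$$

*The supremum is approached with $\tau_i=i$.*

*Proof:* Define

$$P_N(z)=T_N\Big(1-\frac{2(1-z)}{h_N}\Big).$$

Its zeros are $1-h_N\sin^2((2j-1)\pi/4N)$ for $j=1,\dots,N$. The first is $0$, and the others are negative. Since $P_N(1)=1$, we can write $P_N(z)=\sum_{i=1}^Np_i^*z^i$ with $p_i^*>0$ and $\sum_ip_i^*=1$.

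For $t>1$, choose

$$\tau_i=i,\qquad p_i=\frac{p_i^*t^i}{P_N(t)}.\tag{7}$$

Then $P(z)=P_N(tz)/P_N(t)$ and $P_N(t)\ge t$. Hence

$$|P(-x)|\le1/t\qquad\text{for }0\le x\le(h_N-1)/t.\tag{8}$$

By (6), the value $1+(h_N-1)/t$ is stable. Letting $t\downarrow1$ proves the lower bound.

For the upper bound, put $x_m=h_N\sin^2(m\pi/2N)-1$ for $m=1,\dots,N$. Then

$$P_N(-x_m)=(-1)^m,\qquad x_1=4\cos^2(\pi/4N)-1\ge1,\qquad x_N=h_N-1.$$

Given any weights and counts, apply Lemma 2 to $Q(x)=P(-x)$ and $Q^*(x)=P_N(-x)$. If necessary, merge equal counts and pad with zero coefficients. The absolute values of the coefficients sum to $1$ in both polynomials. Summing the lemma over $k$ gives $\max_m|P(-x_m)|\ge1$, so $h_N$ is not stable. □

### C. Count Selection Algorithm

Algorithm 1 collects the two constructions. In the convex case, the two-step tasks can go to any set of fast nodes with the required total weight.

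**Algorithm 1** Procedure at the Parameter Server

**Input:** Loss class, target $h>2$, and weights $p$ in the convex case

1. For convex losses, find $I$ with $1-2/h<\sum_{i\in I}p_i<1/(h-1)$. Set $\tau_i=2$ on $I$ and $\tau_i=1$ elsewhere.
2. For quadratic losses with $h<h_N$, use (7) with $t=(h_N-1)/(h-1)$.
3. If the applicable step is infeasible, report that no fixed counts are stable. Otherwise, run (1).

## V. Performance Analysis

### A. Setup

The evaluation is analytical. Since the weights in (7) are very uneven, we examine how much of the gain remains when $p_i=1/N$. We first optimize the counts and then draw them at random.

### B. Results

*1) Varying Number of Work Nodes:* Table II evaluates (5) and Theorem 2. Five equally weighted nodes already raise the convex limit by two thirds.

**TABLE II. Limits on $\eta\beta$**

| $N$ | Convex, equal weights | Convex, best weights | Quadratic, best weights |
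|---|---|---|---|
| 1 | 2 | 2 | 2 |
| 2 | 3 | 3.414 | 6.83 |
| 3 | 3 | 3.414 | 14.93 |
| 5 | 10/3 | 3.414 | 40.86 |
| 12 | 17/5 | 3.414 | 233.78 |

*2) Equal Weights:* The quadratic limit remains unbounded, but grows much more slowly.

*Theorem 3: For $p_i=1/N$ and $N\to\infty$,*

$$\sup_\tau h_{\rm quad}(p,\tau)=\Big(\frac4{\pi^2}+o(1)\Big)\Big(\frac{\ln N}{\ln\ln N}\Big)^2.$$

*Proof:* Let $h$ be stable, and let $n=\max_i\tau_i$. Chebyshev's theorem [20] states that a real polynomial of degree $n$ with leading coefficient $c$ reaches absolute value at least $2|c|(h/4)^n$ on every interval of length $h$. Here $c\ge1/N$ and $|P|\le1$ on $[1-h,1]$. Thus $n\ln(h/4)\le\ln N$.

There are at most $n$ distinct counts, so Theorem 2 also gives $h\le h_n$. As $h\to\infty$, this means $n\ge(\pi/4-o(1))\sqrt h$. Therefore

$$(\pi/4-o(1))\sqrt h\,\ln h\le\ln N,$$

which proves the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and put $n=\lfloor(1-\epsilon)\ln N/(2\ln\ln N)\rfloor$. Take the $n$-node design (7) with $t=1+1/n$. For large $N$, the number $R=(h_n-1)/t$ lies in $[1,4n^2]$.

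Round each weight up or down to $N_i/N$, with integers $N_i\ge0$ summing to $N$, and give count $i$ to $N_i$ nodes. On $[-R,0]$, rounding changes $P$ by at most

$$n(4n^2)^n/N\le N^{-\epsilon+o(1)}<\frac1{n+1}=1-\frac1t.$$

By (6) and (8), the value $1+R=(16/\pi^2+o(1))n^2$ is stable. Let $\epsilon\downarrow0$. □

*3) Random Counts:* Suppose each node performs one iteration and a Poisson number of additional ones. The counts are drawn once and kept in all rounds.

*Theorem 4: Fix $\theta\ge1$. Let $p_i=1/N$ and $\tau_i=1+X_i$, where the $X_i$ are independent Poisson variables with mean $\theta$. Then*

$$\frac{h_{\rm quad}(p,\tau)}{\ln N/\ln\ln N}\longrightarrow\frac1{e\theta}\quad\text{in probability}.$$

*Proof:* The mean of $P(z)$ is $ze^{\theta(z-1)}$, which satisfies (6) for every $h$. We locate the point at which the sampling error becomes large. See Appendix D. □

### C. Applications

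Unequal counts can also accelerate FedAvg. Let $\delta=0$, and let the quadratic $F$ have spectrum in $[\mu,\beta]$ with $0<\mu<\beta$. Put

$$U(s)=T_N\Big(\frac{\beta+\mu-2s}{\beta-\mu}\Big)\Big/T_N\Big(\frac{\beta+\mu}{\beta-\mu}\Big),$$

and let $1/\eta$ be its smallest zero. The polynomial $P(z)=U((1-z)/\eta)$ has one zero at $0$, has $N-1$ negative zeros, and satisfies $P(1)=1$. Its coefficients are therefore valid weights for $\tau_i=i$, and

$$\|w_{k+1}-w^*\|\le2\Big(\frac{\sqrt\beta-\sqrt\mu}{\sqrt\beta+\sqrt\mu}\Big)^N\|w_k-w^*\|.$$

This is the Chebyshev rate [17]. The fastest node alone, with its best constant learning rate, has worst-case factor $((\beta-\mu)/(\beta+\mu))^N$.

These designs rely on cancellation, and local errors may grow by a factor of $(h-1)^N$ before aggregation. Some similarity between nodes is also necessary. If the local curvatures may be chosen independently in $[0,\beta]$, no $h\ge2$ works. When some count is even, give that node curvature $\beta$ and the others curvature $0$, so that the multiplier is at least $1$. When all counts are odd, give every node curvature $\beta$, so that it is at most $-1$.

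## VI. Conclusion and Future Work

Unequal iteration counts allow FedAvg to converge beyond $\eta\beta=2$. The exact limit is $2+\sqrt2$ for smooth convex losses and $1/\sin^2(\pi/4N)$ for quadratic losses. Our impossibility results concern fixed counts, and all results use exact gradients. The limits for deliberately time-varying counts and for stochastic gradients remain open.

## Appendix A: Proof of Lemma 1

The standard inequality for $t$-smooth convex functions [21, Thm. 2.1.5] gives

$$\begin{aligned}\Gamma(u,v)&:=f(u)-f(v)-\langle\nabla f(v),u-v\rangle-\tfrac12\|\nabla f(u)-\nabla f(v)\|^2\\&\ge\frac{1-t}{2t}\|\nabla f(u)-\nabla f(v)\|^2.\end{aligned}$$

Let $g,s,g^+$ be the gradients at $x,y,x^+$. Put $R=a-1\in[1,1+\sqrt2]$ and $r=b-1\in[R-2,1/R]$. Substituting $x-y=ag$ and $y-x^+=bs$ gives

$$a\big(V(x)-V(x^+)\big)=2\Gamma(x,y)+a\Gamma(y,x^+)+(a-2)\big[\Gamma(x^+,y)+\Gamma(x,x^+)\big]+\Omega_r,\tag{9}$$

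where

$$\begin{aligned}\Omega_r={}&\big(2-(R-1)r\big)\|s\|^2+2R\langle s,g+rg^+\rangle\\&+\tfrac R2\big[(R+1)\|g\|^2+2(R-1)\langle g,g^+\rangle+(3-R)\|g^+\|^2\big].\end{aligned}$$

Let $\Delta=1+2R-R^2$, which is nonnegative on our range of $R$. At the two endpoints,

$$\Omega_{R-2}=\frac R{3-R}\Big[\|(3-R)s+g+(R-2)g^+\|^2+\frac\Delta2\|g+g^+\|^2\Big],$$

$$\Omega_{1/R}=\frac R{R+1}\Big[\|(1+1/R)s+Rg+g^+\|^2+\frac\Delta2\|g-g^+\|^2\Big].$$

Since $\Omega_r$ is affine in $r$, it is positive semidefinite on the whole interval. By (9),

$$a\big(V(x)-V(x^+)\big)\ge\Omega_r+\frac{1-t}t\big(\|g-s\|^2+\|s-g^+\|^2\big).$$

The right side can vanish only if $g=s=g^+$, and it then equals $a(a+b)\|g\|^2$. Its $3\times3$ coefficient matrix is therefore positive definite. By compactness, the smallest eigenvalue has a positive lower bound that is uniform in $r$. □

## Appendix B: Proof of Theorem 1

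*Part (a).* Put $a=H(q)$ and $R=a-1\ge1$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(x)=\max\{-1,\min\{x,1\}\}$. Give every node the loss $F=(a/\eta)\psi$, which is $\beta$-smooth because $a\le h$.

The map $G(x)=x-a\psi'(x)$ has the orbits

$$1\mapsto-R\mapsto1\mapsto\cdots,\qquad 1/R\mapsto-1\mapsto R\mapsto-1\mapsto\cdots.$$

Thus, whatever the counts are,

$$S(1)=1-(1-q)a,\qquad S(1/R)=qa-1.$$

If $a=2/(1-q)$, then $S(1)=-1$, and by symmetry $S(-1)=1$. If $a=1+1/q$, then $1/R=q$ is a nonzero fixed point of $S$. In both cases, the loss is a positive constant.

*Part (b).* Put $a=\min\{H(q_-),H(q_+)\}$ and $f=(\eta/a)(F-F(w^*))$. Then $f$ is $t$-smooth with $t=h/a<1$.

Consider a round of (2) with even-count weight $q\in[q_-,q_+]$. It maps $x$ to

$$x^+=(1-q)y+q\big(y-a\nabla f(y)\big)=y-b\nabla f(y),$$

where $y=x-a\nabla f(x)$ and $b=qa$. The inequalities $a\le2/(1-q)$ and $a\le1+1/q$ give $a-2\le b\le a/(a-1)$. Hence Lemma 1 applies.

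Convexity gives $\langle\nabla f(x),x-w^*\rangle\ge f(x)$ and $\langle\nabla f(y),y-w^*\rangle\ge0$. Also, $\|\nabla f(y)\|\le(1+a)\|\nabla f(x)\|$. Expanding the two steps yields

$$\|x^+-w^*\|^2\le\|x-w^*\|^2-2af(x)+C_1\|\nabla f(x)\|^2,$$

with $C_1=a^2+a^2(1+a)^2$. Define $E(x)=\|x-w^*\|^2+(C_1/c)V(x)$. By Lemma 1,

$$E(x^+)\le E(x)-2af(x).\tag{10}$$

Since $\|\nabla f\|^2\le2f$, we have $f\le V\le(a-1)f$, and $\sqrt f$ is $1$-Lipschitz. The function $\sqrt E$ is the Euclidean norm of three Lipschitz functions. It is therefore $C_2$-Lipschitz with $C_2=C_2(a,t)$. In particular, $D:=\sqrt{E(w_0)}\le C_2B$.

Suppose first that $\delta=0$. Summing (10) and using that $V(w_k)$ is nonincreasing gives

$$f(w_K)\le V(w_K)\le\frac{a-1}K\sum_{k<K}f(w_k)\le\frac{D^2}{2K}.$$

The iterates are bounded, so they have a cluster point, which is a minimizer. Apply (10) with this minimizer in place of $w^*$. Then $E(w_k)$ decreases to $0$, so the iterates converge.

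For general $\delta$, node $i$ deviates from the centralized run by at most $\eta\delta_i$ after one step and $(2+h)\eta\delta_i$ after two. With $\varepsilon=C_2(2+h)\eta\delta$, inequality (10) gives

$$\sqrt{E(w_{k+1})}\le\sqrt{E(w_k)-2af(w_k)}+\varepsilon.$$

Let $m=\min_{k<K}f(w_k)$, and suppose $am>2\varepsilon D$. If $k<K$ and $\sqrt{E(w_k)}\le D$, then

$$\sqrt{E(w_{k+1})}\le\sqrt{E(w_k)}-\frac{am}D+\varepsilon\le\sqrt{E(w_k)}-\frac{am}{2D}.$$

Induction gives $am\le2D^2/K$. In all cases, therefore, $am\le\max\{2\varepsilon D,\ 2D^2/K\}$. Dividing by $\eta=h/\beta$ proves (4). □

## Appendix C: Proof of Lemma 2

We list the parts of a partition in nondecreasing order and allow zero parts. Let $s_\alpha$ be the Schur polynomial and $e_j$ the elementary symmetric polynomial. Schur polynomials have nonnegative coefficients. We use three further facts [22, Ch. I, Secs. 3 and 5].

1. *Bialternant formula.* We have $\det(y_m^{\,j+\alpha_j})_{m,j=1}^n=W(y)s_\alpha(y)$, where $W(y)=\prod_my_m\prod_{l<m}(y_m-y_l)$.
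2. *Pieri rule.* The product $s_\gamma e_j$ is the sum of $s_\nu$ over the partitions $\nu$ obtained from $\gamma$ by adding $1$ to $j$ different parts.
3. *Branching rule.* We have $s_\alpha(y,u)=\sum_\gamma s_\gamma(y)u^{|\alpha|-|\gamma|}$, summed over the partitions with $\alpha_j\le\gamma_j\le\alpha_{j+1}$.

Put $\alpha_j=\lambda_j-j$, which defines a partition. Fix $k$, and obtain $\gamma$ by deleting $\alpha_k$. Obtain $\nu$ by adding $1$ to the last $N-k$ parts of $\gamma$. Let $x^{(m)}$ be the list $x=(x_1,\dots,x_N)$ without $x_m$.

The matrix $(x_m^{\lambda_j})$ has determinant $W(x)s_\alpha(x)>0$. Deleting row $m$ and column $k$ leaves determinant $W(x^{(m)})s_\nu(x^{(m)})$. By Cramer's rule,

$$c_k=\sum_m(-1)^{k+m}Q(x_m)\frac{W(x^{(m)})}{W(x)}\cdot\frac{s_\nu(x^{(m)})}{s_\alpha(x)}.\tag{11}$$

Keeping one term in the Pieri rule gives

$$s_\nu(x^{(m)})\le s_\gamma(x^{(m)})\,e_{N-k}(x^{(m)}).$$

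Keeping one term in the branching rule, and using symmetry and $x_m\ge1$, gives

$$s_\alpha(x)\ge x_m^{\alpha_k}s_\gamma(x^{(m)})\ge s_\gamma(x^{(m)}).$$

Consequently,

$$|c_k|\le\max_m|Q(x_m)|\sum_m\frac{W(x^{(m)})}{W(x)}e_{N-k}(x^{(m)}).$$

For $Q^*$, we have $\alpha=0$ and $s_\nu=e_{N-k}$, and all terms in (11) have the same sign. The last sum is therefore exactly $|c_k^*|$. □

## Appendix D: Proof of Theorem 4

Let $u_j=e^{-\theta}\theta^j/j!$, and let $\hat u_j$ be the fraction of nodes with $X_i=j$. Then

$$P(z)=ze^{\theta(z-1)}+zZ(z),\qquad Z(z)=\sum_{j\ge0}(\hat u_j-u_j)z^j.$$

For $z\le0$, the first term has absolute value at most $e^{-\theta-1}/\theta\le e^{-2}$.

Let $J$ be the largest integer with $u_J\ge1/N$, and put $L=J/(e\theta)$. Since $u_{J+1}<1/N\le u_J$, Stirling's formula gives

$$N^{1/J}=(1+o(1))L,\qquad J=(1+o(1))\frac{\ln N}{\ln\ln N}.\tag{12}$$

It suffices to show that $h_{\rm quad}/L\to1$ in probability.

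*Step 1: A bound on an annulus.* We have $N\sum_{j\ge J+2}u_j=O(1/J)$. Thus all $X_i\le J+1$ with probability tending to one. Define

$$\Phi(\zeta)=N(L\zeta)^{-J}Z(L\zeta).$$

On this event, for $1/2\le|\zeta|\le2$,

$$|\Phi(\zeta)|\le2LN\sum_{j\le J+1}|\hat u_j-u_j|(L/2)^{j-J-1}+N\sum_{j\ge J+2}u_j(2L)^{j-J}.$$

Successive terms of the second sum have ratio at most $2/e$. Since $Nu_{J+1}<1$, its contribution is $O(L)$.

For the first sum, $\mathbb E|\hat u_j-u_j|\le\sqrt{u_j/N}$. For large $N$, the sequence $\sqrt{u_j}(L/2)^j$ increases on $j\le J+1$, because its successive ratios are $(L/2)\sqrt{\theta/(j+1)}$. The expected contribution is therefore at most $2L(J+2)$.

By Markov's inequality, with probability tending to one, all $X_i\le J+1$ and

$$|\Phi(\zeta)|\le J^3\qquad(1/2\le|\zeta|\le2).\tag{13}$$

We work on this event and fix $\epsilon\in(0,1/2)$.

*Step 2: Stability below $L$.* On the circle $|z|=(1-\epsilon)L$, relations (12) and (13) give

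$$|zZ(z)|\le LJ^3\frac{((1-\epsilon)L)^J}N=(1-\epsilon+o(1))^J\to0.$$

The maximum principle extends this bound to the disk. By (6), the value $1+(1-\epsilon)L$ is stable for large $N$.

*Step 3: Instability above $L$.* Suppose that $1+(1+\epsilon)L$ is stable. On the segment $\Sigma=[-1-\epsilon,-1-\epsilon/2]$, we then have $|Z(L\zeta)|\le2$. By (12), $|\Phi|\le e^{-\epsilon J/4}$ on $\Sigma$ for large $N$.

We use the two-constants theorem [23, Sec. 4.3]. If a holomorphic function is bounded by $M$ on a bounded domain and by $m\le M$ on part of its boundary, then it is bounded by $m^{\omega}M^{1-\omega}$, where $\omega$ is the harmonic measure of that part.

Apply this to the annulus with $\Sigma$ removed. On the unit circle, the harmonic measure of $\Sigma$ is at least some $\omega_0>0$ that depends only on $\epsilon$. Hence

$$\max_{|\zeta|=1}|\Phi(\zeta)|\le J^3e^{-\omega_0\epsilon J/4}\to0.$$

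However, $\hat u_{J+2}=0$, so the coefficient of $\zeta^2$ in $\Phi$ has absolute value

$$Nu_{J+2}L^2\ge\frac{\theta^2L^2}{(J+1)(J+2)}\to e^{-2}.$$

For large $N$, this contradicts Cauchy's coefficient estimate. Since $\epsilon$ was arbitrary, the theorem follows. □
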